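# Graph Random Features without Sums over Walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that *general graph random features* (g-GRFs) are unbiased, the main theorem of Reid, Choromanski, Berger and Weller. The original proof expands the estimator over all walks in the graph. We instead treat each step of a walker as multiplication by an independent random matrix, which reduces the calculation to the mean of a single step. A brief differencing argument then justifies the exchange of infinite sums whenever the estimator has a mean at all. The proof covers arbitrary real weights and modulation functions and any number of walkers. It also covers directed graphs, where the original statement needs one ensemble of walkers to be reversed.

## 1 Introduction and related work

A *graph node kernel* assigns a similarity score to each pair of nodes of a graph. Many standard examples, including the diffusion and regularised Laplacian kernels, are power series in a weighted adjacency matrix $\mathbf W$ (Smola and Kondor, 2003). They are expensive to evaluate on large graphs. This motivates *random features* (Rahimi and Recht, 2007), random vectors whose dot products have the kernel entries as their means.

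Estimating matrix series with weighted random walks goes back to von Neumann and Ulam (Forsythe and Leibler, 1950; Wasow, 1952); see Guidotti et al. (2023) for general power series. Choromanski (2023) used such walks to build features for the regularised Laplacian kernel. Reid et al. (2023) added a *modulation function*, which weights each deposit by the number of steps taken. Their Theorem 2.1 says that features with modulation functions $f_1$ and $f_2$ estimate, without bias, the series with coefficients $f_1*f_2$. Choromanski et al. (2025) extend the construction to stitched walks and other halting rules.

The proofs of this theorem that we know share one plan. They write each feature coordinate as a sum over all walks, with an indicator that the walk is a prefix of a sampled one. They then cancel the probability of that prefix against its load, identify sums of weight products with matrix powers, and regroup by length. The most economical version (Reid et al., 2024, Sec. 3.3 and App. A.1; see also Zhang et al., 2025) separates out the regrouping but keeps the sum over walks. In these accounts the infinite sums are exchanged formally.

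Our proof needs no set of walks, prefix indicators, walk probabilities or combinatorial formula for $\mathbf W^k$. All four are replaced by the fact that independent matrices multiply in expectation, and only the final regrouping is retained. If exchanges of sums are granted, as in the earlier proofs, the calculation is one line (Eq. 7). One more paragraph proves that the exchanges are valid.

In **Sec. 2** we state the theorem, and in **Sec. 2.1** we determine exactly when the estimator has a mean. **Sec. 3** shows that our two changes to the original wording are necessary. The complete proof is in **App. A.1**.

## 2 General graph random features via random matrices

Consider a directed graph on nodes $\{1,\dots,N\}$ with real weighted adjacency matrix $\mathbf W=[w_{uv}]$, where $w_{uv}=0$ if there is no edge from $u$ to $v$. Let $d_u$ be the number of out-neighbours of $u$. An undirected graph has both orientations of each edge, and $\mathbf W=\mathbf W^\top$. The target is

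$$\mathbf K_{\boldsymbol\alpha}(\mathbf W)=\sum_{n=0}^\infty\alpha_n\mathbf W^n. \tag{1}$$

Fix a number of walkers $m\ge1$ and a halting probability $p\in(0,1)$, and put $q=1-p$. For a node $i$ and a modulation function $f:\{0,1,\dots\}\to\mathbb R$, the feature $\phi_f(i)\in\mathbb R^N$ is built as follows.

> **Algorithm 1** (Reid et al., 2023). Begin with $\phi_f(i)=\mathbf 0$. Each of $m$ independent walkers starts with $u=i$, $k=0$ and load $1$, and repeats:
>
> 1. Add $f(k)\cdot\text{load}/m$ to coordinate $u$ of $\phi_f(i)$.
> 2. Choose an out-neighbour $v$ of $u$ uniformly and multiply the load by $d_uw_{uv}/q$. Set $u\leftarrow v$ and $k\leftarrow k+1$.
> 3. Halt with probability $p$.

The original pseudocode leaves the case $d_u=0$ undefined. There we let the walker stay in place with load $0$.

Build $\phi_{f_1}(i)$ on the graph. Independently, build $\phi_{f_2}(j)$ on the reversed graph, whose matrix is $\mathbf W^\top$. Set

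$$\widehat K_{ij}:=\phi_{f_1}(i)^\top\phi_{f_2}(j).$$

As usual, we say that $\widehat K_{ij}$ *has a mean* if $\mathbb E|\widehat K_{ij}|<\infty$. App. A.1 proves the main result.

**Theorem 2.1 (Unbiasedness of g-GRFs).** *Let $f_1,f_2$ be any modulation functions, and let*

$$\alpha_n=\sum_{k+l=n}f_1(k)f_2(l),\qquad n\ge0. \tag{2}$$

*For any nodes $i,j$, possibly equal,*

$$\mathbb E\big[\widehat K_{ij}\big]=\sum_{n=0}^\infty\alpha_n[\mathbf W^n]_{ij}=[\mathbf K_{\boldsymbol\alpha}(\mathbf W)]_{ij} \tag{3}$$

*whenever $\widehat K_{ij}$ has a mean. The series then converges absolutely.*

**Relation to the original statement:** For undirected graphs the reversal changes nothing, and Eq. 3 is the identity in Theorem 2.1 of Reid et al. (2023), who also use separate samples for the two features. For directed graphs their statement omits the reversal and is false in general without it (Sec. 3.1). They leave implicit that the mean exists. This can fail (Sec. 3.2), but an estimator with no mean cannot be unbiased, so making it explicit loses no case. Their assumptions that Eq. 1 converges and that $\alpha_0=1$ are not needed.

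**One step is one matrix:** Let *every* node $u$ with $d_u>0$ choose a uniformly random out-neighbour $v$. Let $\mathbf M$ have the entry $d_uw_{uv}/q$ at each chosen pair $(u,v)$, and zeros elsewhere. Each edge out of $u$ is chosen with probability $1/d_u$, so

$$\mathbb E[\mathbf M]=\mathbf W/q. \tag{4}$$

Encode a walker at $u$ by the row vector $\text{load}\cdot\boldsymbol e_u^\top$, with $\boldsymbol e_u$ the standard basis vector. The move and load update in line 2 of Alg. 1 are then exactly right multiplication by $\mathbf M$. This is the only point at which the proof looks at the graph.

### 2.1 Existence of the mean

The same proof gives an exact test for when Theorem 2.1 applies (see App. A.2). Write $|\mathbf W|$ for the matrix $[\,|w_{uv}|\,]$.

**Theorem 2.2 (When g-GRF estimates have a mean).** *For every $m$ and $p$, the estimator $\widehat K_{ij}$ has a mean if and only if*

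$$\sum_{k,l\ge0}|f_1(k)f_2(l)|\,\big[|\mathbf W|^{k+l}\big]_{ij}<\infty. \tag{5}$$

Let $r$ be the spectral norm of $|\mathbf W|$. Every entry of $|\mathbf W|^n$ is at most $r^n$, so it suffices that $\sum_k|f_1(k)|r^k$ and $\sum_k|f_2(k)|r^k$ converge. For an undirected graph with non-negative weights, $r$ is the spectral radius of $\mathbf W$. The diffusion modulation function $f(k)=1/(2^kk!)$, for example, passes this test on every graph.

## 3 Examples

### 3.1 Directed graphs need the reversal

Take the cycle $1\to2\to3\to1$ with every weight equal to $w\neq0$. Let $f_1=(1,0,0,\dots)$ and $f_2=(1,1,0,\dots)$, so that $\mathbf K_{\boldsymbol\alpha}=\mathbf I+\mathbf W$. Suppose both ensembles follow the edges forwards. Then $\phi_{f_1}(1)=\boldsymbol e_1$, while $\phi_{f_2}(2)$ is supported on $\{2,3\}$. Their dot product is always $0$, but $[\mathbf K_{\boldsymbol\alpha}]_{12}=w$.

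In general, the argument of App. A.1 shows that the mean of the unreversed estimator, when it exists, is $\sum_{k,l}f_1(k)f_2(l)[\mathbf W^k(\mathbf W^\top)^l]_{ij}$.

### 3.2 Convergence of the kernel does not guarantee a mean

Take one node with a loop of weight $2$, and $f_1(k)=f_2(k)=\binom{1/2}{k}$. Then $\boldsymbol\alpha=(1,1,0,\dots)$ and $\mathbf K_{\boldsymbol\alpha}=3$. However, $\sum_k\big|\binom{1/2}{k}\big|2^k$ diverges, since the ratio of consecutive terms tends to $2$. By Theorem 2.2 the estimator has no mean, for any $m$ and $p$. In a similar vein, Ji et al. (2013) show that a Monte Carlo linear solver can fail to converge although its Neumann series converges.

## 4 Conclusion

A g-GRF walker evaluates a randomly truncated power series in which each matrix factor is sampled afresh. Unbiasedness therefore follows from the mean of one random matrix, and it holds whenever the estimator has a mean.

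## 5 Relative contributions and acknowledgements

The algorithm, the unbiasedness theorem and the regrouping by total length are due to Reid et al. (2023), building on Choromanski (2023). Drawing a successor for every state at once is the classical *random mapping representation* of a Markov chain (Levin et al., 2009, Sec. 1.2). Randomly truncated series of independent unbiased factors are also well known (Lyne et al., 2015). The closest such work is Adams et al. (2018), who estimate matrix powers by products of independent unbiased matrices. Differences of successive approximations are standard in debiasing (McLeish, 2010).

Our contribution is to put Alg. 1 in this form and to show that the existence of its mean already justifies the calculation. We have not seen this last step, or Theorem 2.2, in earlier work on graph random features.

## A Appendices

### A.1 Proof of Theorem 2.1 (Unbiasedness of g-GRFs)

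Give each walker its own independent copies $\mathbf M_1,\mathbf M_2,\dots$ of the matrix in Eq. 4, and let it use $\mathbf M_t$ for its $t$-th move. Since $\mathbf M_t$ is independent of the earlier moves, this realises Alg. 1. The walker's *length* $L$ is the index $k$ of its last deposit. It is independent of the matrices, with $\Pr(L\ge k)=q^k$. Thus $\phi_f(i)^\top$ is the average of $m$ independent copies of

$$\sum_{k=0}^{L}f(k)\,\boldsymbol e_i^\top\mathbf M_1\cdots\mathbf M_k, \tag{6}$$

where the empty product is $\mathbf I$.

**The calculation:** Pick one walker from each ensemble and mark the second with primes, so that $\mathbb E[\mathbf M_t']=\mathbf W^\top/q$. Put

$$C_{kl}:=f_1(k)f_2(l)\big[\mathbf M_1\cdots\mathbf M_k(\mathbf M'_1\cdots\mathbf M'_l)^\top\big]_{ij}.$$

By Eq. 6, $\widehat K_{ij}$ is an average of $m^2$ variables, each distributed as $\sum_{k\le L,\,l\le L'}C_{kl}$. The two lengths and all the matrices are independent, so Eqs 4 and 2 give

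$$\mathbb E\big[\widehat K_{ij}\big]=\sum_{k,l\ge0}q^{k+l}\,\mathbb E[C_{kl}]=\sum_{k,l\ge0}f_1(k)f_2(l)\,[\mathbf W^{k+l}]_{ij}=\sum_{n\ge0}\alpha_n[\mathbf W^n]_{ij}. \tag{7}$$

**Exchanging the sums:** By Fubini's theorem, Eq. 7 is valid and its series converge absolutely provided that

$$B:=\sum_{k,l\ge0}q^{k+l}\,\mathbb E|C_{kl}|<\infty.$$

Keeping the matrices fixed, let $S_{kl}$ be the value $\widehat K_{ij}$ would take if our two walkers had lengths $k,l$ and the other $2m-2$ had length $0$. These configurations of lengths are disjoint events, independent of the matrices, with probabilities $p^{2m}q^{k+l}$. Hence

$$\sum_{k,l\ge0}q^{k+l}\,\mathbb E|S_{kl}|\le p^{-2m}\,\mathbb E|\widehat K_{ij}|.$$

All $m$ walkers of an ensemble make the same initial deposit, so $S_{kl}=\sum_{a\le k,\,b\le l}\theta_a\theta_bC_{ab}$, where $\theta_0=1$ and $\theta_a=1/m$ for $a\ge1$. Setting $S_{kl}=0$ when either index is $-1$, we get

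$$|C_{kl}|\le m^2\,|S_{kl}-S_{k-1,l}-S_{k,l-1}+S_{k-1,l-1}|.$$

Apply the triangle inequality, take expectations and sum with weights $q^{k+l}$. This gives

$$B\le m^2(1+q)^2p^{-2m}\,\mathbb E|\widehat K_{ij}|, \tag{8}$$

which is finite when $\widehat K_{ij}$ has a mean. ∎

### A.2 Proof of Theorem 2.2 (When g-GRF estimates have a mean)

The triangle inequality gives $\mathbb E|\widehat K_{ij}|\le B$. Together with Eq. 8, this shows that $\widehat K_{ij}$ has a mean exactly when $B<\infty$.

Each of $\boldsymbol e_i^\top\mathbf M_1\cdots\mathbf M_k$ and $\boldsymbol e_j^\top\mathbf M'_1\cdots\mathbf M'_l$ has at most one non-zero entry, which is a single product of matrix entries. No cancellation can therefore occur in $C_{kl}$, and

$$|C_{kl}|=|f_1(k)f_2(l)|\,\big[\,|\mathbf M_1|\cdots|\mathbf M_k|\,(|\mathbf M'_1|\cdots|\mathbf M'_l|)^\top\big]_{ij}.$$

As in Eq. 4, $\mathbb E|\mathbf M_t|=|\mathbf W|/q$ and $\mathbb E|\mathbf M'_t|=|\mathbf W|^\top/q$. By independence, $B$ equals the sum in Eq. 5. ∎
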